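\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,geometry,enumerate,natbib,cancel}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\par\noindent\emph{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\B}{\succeq^B}

\begin{document}

\title{Efficiency in a dynamic many-to-many school choice problem: a counterexample, and a short proof under size monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amieva, Bonifacio, and Neme adapt Kesten's efficiency-adjusted deferred acceptance to tenured teachers who may work at several schools. Their main theorem makes three assertions about the resulting $TREADA$ mechanism under path-independent choice functions: it weakly improves on every dynamically stable matching, it reduces to deferred acceptance with tenure when nobody consents, and it is efficient when everybody consents. We give short proofs of the first two on the whole domain. The third is false, even with three teachers and three schools. It becomes true if choice functions are also size monotone, and we prove this by a counting argument that uses neither improvement cycles nor an auxiliary algorithm. Admitting any further path-independent choice function destroys the guarantee. Moreover, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time mechanism with query access to choice functions is both dynamically rational and efficient on the whole path-independent domain.

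\bigskip
\noindent\emph{JEL classification:} C78, D47.

\noindent\emph{Keywords:} teacher assignment, consent, efficiency, size monotonicity.
\end{abstract}

\section{Introduction}

In school choice, respecting priorities has a welfare cost: the outcome of deferred acceptance \citep{GS} is the best stable matching for the applicants, yet an unstable matching may be better for them. \cite{Kesten} traces this loss to \emph{interrupters}, applicants who occupy a school while it turns others away and who are later rejected themselves. His mechanism deletes the applications of the last interrupters, with their consent, and starts again. When each applicant wants one school and all consent, the final matching is efficient.

The same conflict appears when teachers are assigned to public schools. \cite{Pereyra} studies this problem when teachers have tenure, so that nobody may be made worse off than in the previous period. \cite{ABN} let teachers work at several schools, selected by path-independent choice functions, and compare matchings in the order of \cite{Blair}. They introduce the Tenure-Respecting Deferred Acceptance ($TRDA$) mechanism and its efficiency-adjusted version ($TREADA$). Their Theorem~4, which we regard as their main result, asserts that $TREADA$ improves on every dynamically stable mechanism, coincides with $TRDA$ when no teacher consents, and is efficient when all teachers consent.\footnote{We use the numbering of the version of May 2025.}

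In this paper, we look for a simple proof of that theorem. It cannot be proved at full strength, because its efficiency assertion is false. Our counterexample relies on the very behavior that \cite{ABN} use to motivate their model: a teacher who would leave two schools for a single better one. We therefore prove the first two assertions as stated, and the third under the additional hypothesis of \emph{size monotonicity}, which says that a teacher with more options never chooses fewer schools. This hypothesis covers responsive preferences with arbitrary quotas, and hence Kesten's model.

The efficiency proof rests on one lemma. Under size monotonicity, if a matching $\nu$ improves on the outcome of deferred acceptance, then every rejection of a pair of $\nu$ is followed by the rejection of an interrupter. To prove it, we count positions and look at the last rejected pair of $\nu$. The lemma shows both that the last interrupters can be deleted without losing an improvement and that nothing is left to improve once there are no interrupters.

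The closest arguments are those of \cite{Kesten} and \cite{ABN}. From them we keep the induction showing that an improving matching avoids the deleted pairs, and the idea of examining a last event of the algorithm. They construct a cycle of applicants and examine the last one to apply; our lemma dispenses with the cycle and settles the base case, the inductive step, and the final round together. The chain argument by which \cite{ABN} compare consecutive rounds is not needed either, since each round's outcome remains dynamically stable in the next round. Our counting step is the one behind the rural hospitals theorem \citep{Alkan,HM}; for improvements over deferred acceptance with one school per applicant, its conclusion appears in \cite{TY}.

Another way to simplify Kesten's analysis is to change the algorithm. \cite{TY} repeatedly remove underdemanded schools, \cite{Bando} fixes the assignments of last proposers, and \cite{FZ} work with rotations. Conclusions about Kesten's own procedure then go through an equivalence theorem. \cite{EM} study the related notion of legality when \emph{schools} have substitutable and size monotone choice functions. These papers obtain much that we do not, but in all of them an applicant receives at most one school. Our argument applies directly to the original deletion rule and allows several schools per teacher.

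Finally, we show that the extra hypothesis is not an artifact of the proof. For every path-independent choice function that is not size monotone, one teacher who holds it can make $TREADA$ inefficient although all other teachers are size monotone. Nor can a different polynomial-time deletion rule rescue the original statement, unless $\mathrm{P}=\mathrm{NP}$.

Section~\ref{sec:prelim} sets out the model. Section~\ref{sec:trda} treats $TRDA$, and Section~\ref{sec:treada} states the corrected theorem on $TREADA$. The counterexample and the two negative results are in Section~\ref{sec:limits}, followed by some remarks in Section~\ref{sec:final}. Proofs are collected in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{ABN}. All results concern one period $t$, so we omit most time indices. There are finite sets $I$ of teachers and $S$ of schools. School $s$ has a quota $q_s\geq1$ and a strict priority $>_s$ over $I$. Teacher $i$ has a choice function $C_i$, with $C_i(X)\subseteq X$ for each $X\subseteq S$.

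Throughout, choice functions are \textbf{path-independent}: $C_i(X\cup Y)=C_i(C_i(X)\cup Y)$ for all $X,Y\subseteq S$. By \cite{AM}, this is equivalent to the conjunction of two properties:
\begin{itemize}
\item \textbf{substitutability}: if $s\in X\subseteq Y$ and $s\in C_i(Y)$, then $s\in C_i(X)$;
\item \textbf{consistency}: if $C_i(Y)\subseteq X\subseteq Y$, then $C_i(X)=C_i(Y)$.
\end{itemize}
The next property, also called the law of aggregate demand \citep{Alkan,HM}, is assumed only where we say so.

\begin{definition}
$C_i$ is \textbf{size monotone} if $X\subseteq Y$ implies $|C_i(X)|\leq|C_i(Y)|$.
\end{definition}

\textbf{Blair's order} is given by $X\B_i Y$ if $X=C_i(X\cup Y)$. It is clearly antisymmetric. It is also transitive: if $X\B_iY\B_iZ$, path-independence gives
$$C_i(X\cup Z)=C_i(X\cup Y\cup Z)=C_i(X\cup Y)=X.$$

A \textbf{matching} is a set of pairs $\mu\subseteq I\times S$ with $|\mu(s)|\leq q_s$ for each school $s$, where $\mu(s)$ and $\mu(i)$ denote the sets of partners of $s$ and $i$. School $s$ is \textbf{full} if $|\mu(s)|=q_s$. Teacher $i$ \textbf{desires} $s$ at $\mu$ if $s\notin\mu(i)$ and $s\in C_i(\mu(i)\cup\{s\})$. We write $\nu\B\mu$ if $\nu(i)\B_i\mu(i)$ for every $i$. If in addition $\nu\neq\mu$, then $\nu$ \textbf{Blair-dominates} $\mu$. A matching is \textbf{efficient} if no matching Blair-dominates it.

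A \textbf{dynamic problem} consists of these data and the previous period's matching $\mu^{t-1}$, restricted to the teachers still present.\footnote{\cite{ABN} take $\mu^{t-1}$ to be individually rational, that is, $C_i(\mu^{t-1}(i))=\mu^{t-1}(i)$ for all $i$. Our proofs do not use this, and all our constructions satisfy it.} Teacher $i$ is \textbf{tenured} at $s$ if $(i,s)\in\mu^{t-1}$. A \textbf{mechanism} selects a matching for each dynamic problem.

\begin{definition}
A matching $\mu$ is \textbf{dynamically stable} if:
\begin{enumerate}[(i)]
\item it is \textbf{dynamically rational}: $\mu\B\mu^{t-1}$;
\item it is \textbf{non-wasteful}: every school desired by some teacher is full; and
\item there is no \textbf{justified claim}: no teacher $i$ desires a school $s$ such that $i>_sj$ for some $j\in\mu(s)$ not tenured at $s$.
\end{enumerate}
\end{definition}

By consistency, (i) includes individual rationality.

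\section{Deferred acceptance with tenured positions}\label{sec:trda}

The \textbf{derived priority} $\gg_s$ puts the teachers tenured at $s$ above all others and agrees with $>_s$ within each of the two groups. The $TRDA$ mechanism, described in Table~\ref{tab:trda}, is teacher-proposing deferred acceptance for these priorities.

\begin{table}[ht]
\centering
\begin{tabular}{l p{11.5cm}}\hline
\textbf{Input:} & A dynamic problem. Set $A_i^1=S$ for every teacher $i$.\\[4pt]
\textbf{Step $k$} & Teacher $i$ proposes to the schools in $C_i(A_i^k)$. School $s$ \emph{holds} its $q_s$ best proposers under $\gg_s$, or all of them if there are fewer, and \emph{rejects} the others. Remove from $A_i^k$ the schools that reject $i$ to obtain $A_i^{k+1}$.\\[4pt]
\textbf{Output:} & The pairs held at the first step without rejections.\\\hline
\end{tabular}
\caption{The $TRDA$ mechanism}\label{tab:trda}
\end{table}

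We say that the pair $(i,s)$ is rejected when $s$ rejects $i$. No pair is rejected twice, so the procedure stops. We need two elementary facts about it.

\begin{lemma}\label{lem:basic}
Let choice functions be path-independent and let $\mu$ be the outcome of $TRDA$.
\begin{enumerate}[(a)]
\item From the step at which $s$ rejects $i$ onward, $s$ holds $q_s$ teachers, all above $i$ in $\gg_s$. In particular, no pair of $\mu^{t-1}$ is rejected.
\item If no school in $X$ rejects $i$, then $\mu(i)\B_iX$. In particular, every school that $i$ desires at $\mu$ has rejected her.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

The following result combines Theorems~1 and~2 of \cite{ABN}. To keep the paper self-contained, we prove it by the classical first-rejection argument \citep{GS,Roth}.

\begin{theorem}\label{thm:trda}
If choice functions are path-independent, the outcome $\mu$ of $TRDA$ is dynamically stable, and $\mu\B\nu$ for every dynamically stable matching $\nu$.
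\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Reaching efficiency by deleting interrupter pairs}\label{sec:treada}

In this section, we state the corrected theorem and the lemma behind it. A pair $(i,s)$ is an \textbf{interrupter pair at step $k$} of a run of $TRDA$ if $s$ rejects $i$ at step $k$ and, at some earlier step, $s$ held $i$ while rejecting another teacher. To \textbf{delete} $(i,s)$ is to replace $C_i$ by its truncation $X\mapsto C_i(X\setminus\{s\})$. Since removing $s$ preserves inclusions between sets, truncation preserves each of substitutability, consistency, and size monotonicity.

Table~\ref{tab:treada} describes the $TREADA$ mechanism. It stops because a deleted pair is never proposed again.

\begin{table}[ht]
\centering
\begin{tabular}{l p{11.5cm}}\hline
\textbf{Input:} & A dynamic problem and a set of consenting teachers.\\[4pt]
\textbf{Round $0$} & Run $TRDA$.\\[4pt]
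\textbf{Round $r$} & Consider the interrupter pairs of round $r-1$ whose teacher consents. If there are none, stop. Otherwise, delete all those that occur at the latest step, keep the earlier deletions, and run $TRDA$ again.\\[4pt]
\textbf{Output:} & The outcome of the last run of $TRDA$.\\\hline
\end{tabular}
\caption{The $TREADA$ mechanism}\label{tab:treada}
\end{table}

The next lemma explains why it is the \emph{last} interrupter pairs that should be deleted.

\begin{lemma}\label{lem:key}
Let choice functions be path-independent and size monotone, let $\mu$ be the outcome of $TRDA$, and let $\nu$ be a matching with $\nu\B\mu$. If a pair of $\nu$ is rejected at some step, then there is an interrupter pair at a strictly later step.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{theorem}\label{thm:main}
Let choice functions be path-independent and let $\mu^*$ be the outcome of $TREADA$.
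\begin{enumerate}[(i)]
\item Whoever consents, $\mu^*\B\nu$ for every dynamically stable matching $\nu$, including the outcome of $TRDA$.
\item If no teacher consents, $\mu^*$ is the outcome of $TRDA$.
\item If all teachers consent and all choice functions are size monotone, $\mu^*$ is efficient.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Theorem~4 of \cite{ABN} is this statement without size monotonicity in (iii).\footnote{Their notion of domination between mechanisms also asks that the two differ at some problem, which requires consent. Here is a standard such problem. There are two schools $a,b$ with quota one and no tenure. Each teacher wants one school: $i_1$ ranks $b$ above $a$, $i_2$ ranks $a$ above $b$, and $i_3$ accepts only $a$. Let $i_1>_ai_3>_ai_2$ and $i_2>_bi_1>_bi_3$. Then $TRDA$ gives $a$ to $i_1$ and $b$ to $i_2$. If $i_3$ consents, $(i_3,a)$ is deleted and the other two teachers swap. By Theorem~\ref{thm:trda}, no dynamically stable mechanism selects this outcome.}

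\section{Losing efficiency without size monotonicity}\label{sec:limits}

We now show that path-independence alone does not give efficiency. Our constructions use one family of choice functions. For disjoint $P,Q\subseteq S$ and an integer $m\geq1$, let
$$
C[P,Q,m](X)=\begin{cases}X\cap P&\text{if }|X\cap P|\geq m,\\ X\cap(P\cup Q)&\text{otherwise.}\end{cases}
$$
Such a teacher takes every available school of $P$, and adds those of $Q$ when she finds fewer than $m$ in $P$. This function is substitutable because $|X\cap P|$ cannot grow when $X$ shrinks. It is consistent because removing unchosen schools leaves $X\cap P$ unchanged. Hence it is path-independent.

\begin{example}\label{ex}\upshape
Let $I=\{i_1,i_2,i_3\}$ and $S=\{s_1,s_2,s_3\}$. All quotas are one, $\mu^{t-1}=\emptyset$, and everybody consents. Choice functions and priorities are:
$$
\begin{aligned}
C_{i_1}&=C[\{s_3\},\{s_1,s_2\},1],\\
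C_{i_2}&=C[\{s_1,s_2\},\{s_3\},2],\\
C_{i_3}&=C[\{s_1,s_2\},\emptyset,1],
\end{aligned}
\qquad\qquad
\begin{array}{ccc}
>_{s_1}&>_{s_2}&>_{s_3}\\\hline
i_1&i_1&i_2\\
i_3&i_2&i_1\\
i_2&i_3&i_3
\end{array}
$$
Teacher $i_2$ takes up to two schools and ranks $s_3$ last, and $i_3$ takes whichever of $s_1,s_2$ are available. Both are size monotone. Teacher $i_1$ is not, since she gives up $s_1$ and $s_2$ for $s_3$.

\medskip
\noindent\textbf{Round 0.} The proposals are shown below, with rejected ones crossed out.
\begin{center}
\begin{tabular}{cccc}
&$s_1$&$s_2$&$s_3$\\\hline
Step 1&$i_3$ \bcancel{$i_2$}&$i_2$ \bcancel{$i_3$}&$i_1$\\
Step 2&$i_3$&$i_2$&$i_2$ \bcancel{$i_1$}\\
Step 3&$i_1$ \bcancel{$i_3$}&$i_1$ \bcancel{$i_2$}&$i_2$\\
Step 4&$i_1$&$i_1$&$i_2$
\end{tabular}
\end{center}

\noindent\textbf{Round 1.} The interrupter pairs of round 0 are $(i_3,s_1)$ and $(i_2,s_2)$, both at step~3. Both are deleted, and the new run is:
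\begin{center}
\begin{tabular}{cccc}
&$s_1$&$s_2$&$s_3$\\\hline
Step 1&$i_2$&$i_3$&$i_2$ \bcancel{$i_1$}\\
Step 2&$i_1$ \bcancel{$i_2$}&$i_1$ \bcancel{$i_3$}&$i_2$\\
Step 3&$i_1$&$i_1$&$i_2$
\end{tabular}
\end{center}
Each school rejects only one teacher, so no interrupter pair remains. Compare the outcome $\mu^*$ with the matching $\nu$:
$$
\mu^*=\begin{pmatrix}i_1&i_2&i_3\\ \{s_1,s_2\}&\{s_3\}&\emptyset\end{pmatrix},
\qquad
\nu=\begin{pmatrix}i_1&i_2&i_3\\ \{s_3\}&\{s_1,s_2\}&\emptyset\end{pmatrix}.
$$
Since $C_{i_1}(S)=\{s_3\}$ and $C_{i_2}(S)=\{s_1,s_2\}$, $\nu$ Blair-dominates $\mu^*$. Thus $\mu^*$ is not efficient.\hfill$\Diamond$
\end{example}

The example also locates the gap in the proof of Lemma~4 of \cite{ABN}. That proof argues that a dominating matching contains no deleted pair, using the claim that each school a teacher gains displaces one of her current schools. Here $i_2$ gains two schools and releases one, and $\nu$ contains the deleted pair $(i_2,s_2)$.

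Any violation of size monotonicity can play the role of $C_{i_1}$. In this sense, the domain of Theorem~\ref{thm:main}(iii) is maximal among path-independent choice functions.\footnote{\cite{HM} prove necessity results of this form for the law of aggregate demand, concerning the rural hospitals property and incentives.}

\begin{theorem}\label{thm:max}
Let $C$ be a path-independent choice function on $S$ that is not size monotone. There is a dynamic problem with school set $S$ in which one teacher has choice function $C$, the others have path-independent and size monotone choice functions, everybody consents, and the outcome of $TREADA$ is not efficient.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

One might hope to keep the whole domain by choosing the deleted pairs more carefully; in Example~\ref{ex}, deleting only $(i_3,s_1)$ would work. By Lemma~\ref{lem:basic}, every rule that deletes only rejected pairs gives a dynamically rational mechanism, so the next result limits all such repairs. Call a mechanism \textbf{polynomial} if it runs in time polynomial in $|I|+|S|$, each evaluation of a choice function counting as one operation. Both $TRDA$ and $TREADA$ are polynomial.

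\begin{theorem}\label{thm:hard}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial mechanism selects a dynamically rational and efficient matching in every dynamic problem with path-independent choice functions.
\end{theorem}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\section{Final remarks}\label{sec:final}

The two welfare properties of $TREADA$ require different hypotheses. Path-independence suffices for it to weakly improve on all dynamically stable matchings. To guarantee efficiency under full consent, one must add size monotonicity. We have not examined the results of \cite{ABN} on unjustified claims or on manipulation.

A weaker form of efficiency does survive on the whole path-independent domain: if all teachers consent, every matching that Blair-dominates $\mu^*$ contains a deleted pair. Indeed, let $\nu\B\mu^*$ contain none, and work with the truncated choice functions of the last run. Suppose that a pair of $\nu$ is rejected, and take one, $(j,s)$, rejected at the earliest step $k$. At that step $s$ holds some $i\notin\nu(s)$. As there is no interrupter pair, $s\in\mu^*(i)$. Since $\mu^*(i)\cup\nu(i)\subseteq A_i^k$, substitutability gives $s\in C_i(\mu^*(i)\cup\nu(i))=\nu(i)$, a contradiction. Lemma~\ref{lem:basic}(b) now gives $\mu^*\B\nu$, so $\nu=\mu^*$. Size monotonicity is therefore needed only to ensure that deletions do not discard an improvement.

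\appendix
\section{Appendix}\label{app}

We first prove Theorem~\ref{thm:main} together with everything it uses, and then the two negative results.

\medskip
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) By substitutability, a teacher held by $s$ proposes to $s$ again at the next step. When $s$ rejects $i$, it holds $q_s$ teachers above her, and afterward it replaces them only by better ones. A teacher tenured at $s$ has fewer than $q_s$ teachers above her in $\gg_s$, so $s$ never rejects her.

(b) At the final step $k$ we have $C_i(A_i^k)=\mu(i)\subseteq\mu(i)\cup X\subseteq A_i^k$. Consistency gives $C_i(\mu(i)\cup X)=\mu(i)$. For the second assertion, take $X=\{s\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trda}]
By Lemma~\ref{lem:basic}, $\mu\B\mu^{t-1}$. By the same lemma, if $i$ desires $s$ at $\mu$, then $s$ is full and $j\gg_si$ for all $j\in\mu(s)$. When $j$ is not tenured at $s$, this implies $j>_si$. So $\mu$ is dynamically stable.

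Let $\nu$ be dynamically stable. By Lemma~\ref{lem:basic}(b), it suffices to show that no pair of $\nu$ is rejected. Otherwise take one, $(j,s)$, rejected at the earliest step $k$. At that step $s$ holds $q_s$ teachers other than $j$, so it holds some $i\notin\nu(s)$, and $i\gg_sj$. Since $\nu(i)\subseteq A_i^k$ and $s\in C_i(A_i^k)$, substitutability shows that $i$ desires $s$ at $\nu$. Teacher $i$ is not tenured at $s$, for otherwise $\nu\B\mu^{t-1}$ and consistency would give $C_i(\nu(i)\cup\{s\})=\nu(i)$. Nor is $j$, since $s$ rejects her. Hence $i>_sj$, which is a justified claim at $\nu$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Recall that $\nu(i)=C_i(\mu(i)\cup\nu(i))$ for every $i$. If $(i,s)\in\nu\setminus\mu$, then $i$ desires $s$ at $\mu$ by substitutability, so by Lemma~\ref{lem:basic} the pair is rejected and $s$ is full at $\mu$. Hence $|\nu(s)|\leq|\mu(s)|$ for every school. Size monotonicity gives $|\nu(i)|\geq|C_i(\mu(i))|=|\mu(i)|$ for every teacher. Summing over either side counts the pairs of each matching, so
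\begin{equation}\label{eq:count}
|\nu(i)|=|\mu(i)|\quad\text{and}\quad|\nu(s)|=|\mu(s)|\qquad\text{for all }i\text{ and }s.
\end{equation}

Let $k$ be the last step at which a pair of $\nu$ is rejected, and let $(i,s)$ be such a pair. The set $X=\mu(i)\cup\{s\}$ is contained in both $\mu(i)\cup\nu(i)$ and $A_i^k$. By size monotonicity and \eqref{eq:count}, $|C_i(X)|\leq|\nu(i)|<|X|$, so there is $s'\in X\setminus C_i(X)$. By substitutability, $s'\notin\nu(i)$ and $s'\notin C_i(A_i^k)$. In particular $s'\neq s$. Thus $(i,s')\in\mu\setminus\nu$, and $s'$ does not hold $i$ at step $k$.

By \eqref{eq:count}, school $s'$ also belongs to a pair of $\nu\setminus\mu$, and that pair is rejected no later than step $k$. Let $\ell$ be the last step up to $k$ at which $s'$ rejects someone. The $q_{s'}$ teachers it holds at step $\ell$ are still held at step $k$, so $i$ is not among them. Since $s'$ ends up with $i$, it rejects one of them after step $k$. That teacher and $s'$ form an interrupter pair.
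\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu_0,\dots,\mu_R=\mu^*$ be the outcomes of the successive runs. Let $D_r$ be the set of all pairs deleted before the run of round $r$, and $C^r$ the resulting profile of choice functions. For two matchings disjoint from $D_r$, the relation $\B$ is the same under $C^r$ as under the original profile.

(i) Let $r<R$. Only rejected pairs are deleted, and deleted pairs are never proposed again, so $D_{r+1}$ is disjoint from $\mu^{t-1}$, $\mu_r$, and $\mu_{r+1}$. Passing from $C^r$ to $C^{r+1}$ therefore keeps $\mu_r$ dynamically rational and makes no teacher desire a new school at $\mu_r$. So $\mu_r$ remains dynamically stable, and Theorem~\ref{thm:trda} for $C^{r+1}$ gives $\mu_{r+1}\B\mu_r$. Hence $\mu^*\B\dots\B\mu_0\B\nu$ for every dynamically stable $\nu$.

(ii) Nothing is deleted, so $\mu^*=\mu_0$.

(iii) Let $\nu\B\mu^*$, so that $\nu\B\mu_r$ for all $r$. Suppose that $\nu$ is disjoint from $D_r$, as it is for $r=0$. Then Lemma~\ref{lem:key} applies to round $r$ and shows that no interrupter pair at the latest step belongs to $\nu$. So, if $r<R$, $\nu$ is disjoint from $D_{r+1}$. By induction, the lemma applies to round $R$. That round has no interrupter pair, so it rejects no pair of $\nu$. Lemma~\ref{lem:basic}(b) gives $\mu^*\B\nu$, and therefore $\nu=\mu^*$.
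\end{proof}

The next proof embeds Example~\ref{ex} in an arbitrary violation of size monotonicity.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:max}]
Adding one school at a time, we find $X$ and $s_3\notin X$ with $|C(X\cup\{s_3\})|<|C(X)|$. By path-independence, replacing $X$ by $C(X)$ changes neither side, so assume $C(X)=X$. Consistency forces $s_3\in C(X\cup\{s_3\})$. Hence $C(X\cup\{s_3\})$ omits at least two schools of $X$. Call two of them $s_1$ and $s_2$, in an order to be fixed below, and put $Z=S\setminus(X\cup\{s_3\})$.

Let all quotas be one and $\mu^{t-1}=\emptyset$. Teacher $i_1$ has choice function $C$, teachers $i_2$ and $i_3$ are as in Example~\ref{ex}, and $i_4$ has $C[Z,\emptyset,1]$. Schools $s_1,s_2,s_3$ have the priorities of the example, with $i_4$ last. Schools in $Z$ rank $i_4$ first, and the remaining schools rank $i_1$ first. Then the pairs of the matching
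$$\mu=\begin{pmatrix}i_1&i_2&i_3&i_4\\X&\{s_3\}&\emptyset&Z\end{pmatrix}$$
all have top priority, so they are never rejected or deleted. Consequently, every run in which $i_2$ proposes to $s_3$ ends at $\mu$. Indeed, $i_2$ keeps $s_3$ and $i_4$ keeps $Z$, so the final choice of $i_1$ lies in $X$. As all of $X$ remains available to her, consistency makes that choice $C(X)=X$.

Consider round 0. By substitutability, $i_1$ proposes to neither $s_1$ nor $s_2$ at step~1. So at that step $s_1$ holds $i_3$ and rejects $i_2$, while $s_2$ holds $i_2$ and rejects $i_3$. From step~2 on, $i_2$ proposes to $s_3$. Thus $i_1$ is rejected exactly when she proposes to a school of $Z$, or to $s_3$ after step~1, and her proposals do not depend on the order of the names $s_1,s_2$. She eventually proposes to both schools, first doing so at steps $k_1$ and $k_2$. Choose the names so that $k_1\leq k_2$.

The other schools reject nobody but $i_1$, so the only interrupter pairs are $(i_3,s_1)$ at step $k_1$ and $(i_2,s_2)$ at step $k_2$. Hence $(i_2,s_2)$ is deleted. In all later runs $i_2$ proposes to $s_3$ at step~1, so the outcome of $TREADA$ is $\mu$. Giving $C(X\cup\{s_3\})$ to $i_1$ and $\{s_1,s_2\}$ to $i_2$, with no other change, yields a matching that Blair-dominates $\mu$.
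\end{proof}

The last proof uses the observation that a procedure for finding an efficient improvement of an endowment also tests whether the endowment is efficient \citep[see][]{Aziz}.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given nonempty subsets $T_1,\dots,T_n$ of a finite set $U$ and an integer $m\geq1$, it is NP-complete to decide whether $m$ of them are pairwise disjoint \citep{Karp}. From such an instance, build a problem whose schools are the elements of $U$ and of a disjoint set $H=\{h_1,\dots,h_n\}$, with quotas one and arbitrary priorities. Teacher $i_0$ is tenured at the schools of $U$ and has choice function $C[H,U,m]$. For $1\leq\ell\leq n$, teacher $i_\ell$ is tenured at $h_\ell$ and has choice function $C[T_\ell,\{h_\ell\},|T_\ell|]$. These functions can be evaluated in polynomial time.

Suppose that the sets $T_\ell$, $\ell\in L$, are pairwise disjoint and $|L|=m$. Reassign each $i_\ell$, $\ell\in L$, to $T_\ell$, and $i_0$ to $\{h_\ell:\ell\in L\}$. The resulting matching Blair-dominates $\mu^{t-1}$.

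Conversely, let $\nu$ Blair-dominate $\mu^{t-1}$. For each $\ell\geq1$, either $\nu(i_\ell)=T_\ell$ or $h_\ell\in\nu(i_\ell)$. If $|\nu(i_0)\cap H|<m$, then $i_0$ keeps all of $U$, so every $i_\ell$ keeps $h_\ell$ and $\nu=\mu^{t-1}$, a contradiction. Hence $i_0$ receives at least $m$ schools $h_\ell$. The corresponding teachers receive their sets $T_\ell$, which must be pairwise disjoint.

A dynamically rational and efficient matching differs from $\mu^{t-1}$ exactly when $\mu^{t-1}$ is Blair-dominated. A polynomial mechanism as in the statement would therefore decide the instance in polynomial time.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aizerman and Malishevski(1981)]{AM}
\textsc{Aizerman, M. and A. Malishevski} (1981): ``General theory of best variants choice: Some aspects,'' \emph{IEEE Transactions on Automatic Control}, 26, 1030--1040.

\bibitem[Alkan(2002)]{Alkan}
\textsc{Alkan, A.} (2002): ``A class of multipartner matching markets with a strong lattice structure,'' \emph{Economic Theory}, 19, 737--746.

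\bibitem[Amieva et~al.(2024)]{ABN}
\textsc{Amieva, A., A.~G. Bonifacio, and P. Neme} (2024): ``Mechanisms for a dynamic many-to-many school choice problem,'' arXiv:2411.07851, version of May 2025.

\bibitem[Aziz et~al.(2019)]{Aziz}
\textsc{Aziz, H., P. Bir\'o, J. Lang, J. Lesca, and J. Monnot} (2019): ``Efficient reallocation under additive and responsive preferences,'' \emph{Theoretical Computer Science}, 790, 1--15.

\bibitem[Bando(2014)]{Bando}
\textsc{Bando, K.} (2014): ``On the existence of a strictly strong Nash equilibrium under the student-optimal deferred acceptance algorithm,'' \emph{Games and Economic Behavior}, 87, 269--287.

\bibitem[Blair(1988)]{Blair}
\textsc{Blair, C.} (1988): ``The lattice structure of the set of stable matchings with multiple partners,'' \emph{Mathematics of Operations Research}, 13, 619--628.

\bibitem[Ehlers and Morrill(2020)]{EM}
\textsc{Ehlers, L. and T. Morrill} (2020): ``(Il)legal assignments in school choice,'' \emph{Review of Economic Studies}, 87, 1837--1875.

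\bibitem[Faenza and Zhang(2022)]{FZ}
\textsc{Faenza, Y. and X. Zhang} (2022): ``Legal assignments and fast EADAM with consent via classic theory of stable matchings,'' \emph{Operations Research}, 70, 1873--1890.

\bibitem[Gale and Shapley(1962)]{GS}
\textsc{Gale, D. and L. Shapley} (1962): ``College admissions and the stability of marriage,'' \emph{American Mathematical Monthly}, 69, 9--15.

\bibitem[Hatfield and Milgrom(2005)]{HM}
\textsc{Hatfield, J. and P. Milgrom} (2005): ``Matching with contracts,'' \emph{American Economic Review}, 95, 913--935.

\bibitem[Karp(1972)]{Karp}
\textsc{Karp, R.~M.} (1972): ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}, Plenum Press, 85--103.

\bibitem[Kesten(2010)]{Kesten}
\textsc{Kesten, O.} (2010): ``School choice with consent,'' \emph{Quarterly Journal of Economics}, 125, 1297--1348.

\bibitem[Pereyra(2013)]{Pereyra}
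\textsc{Pereyra, J.~S.} (2013): ``A dynamic school choice model,'' \emph{Games and Economic Behavior}, 80, 100--114.

\bibitem[Roth(1984)]{Roth}
\textsc{Roth, A.} (1984): ``Stability and polarization of interests in job matching,'' \emph{Econometrica}, 52, 47--57.

\bibitem[Tang and Yu(2014)]{TY}
\textsc{Tang, Q. and J. Yu} (2014): ``A new perspective on Kesten's school choice with consent idea,'' \emph{Journal of Economic Theory}, 154, 543--561.

\end{thebibliography}
\end{document}
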